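# A Short Regret Analysis for Linear Bandits with a Protected Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parulekar, Basu, Gopalan, Shanmugam and Shakkottai proved that their algorithm Protected LinUCB has regret $\tilde O(sd\sqrt T)$ on the unit ball of $\mathbb R^d$, when reward is earned only orthogonally to an unknown $s$-dimensional subspace. We give a short proof for the same algorithm. It uses one concentration inequality and needs no perturbation analysis of Gram matrices or projections. It also improves the factor $1/\lambda_{\min}$ in the leading term to $1/\sqrt{\lambda_{\min}}$, where $\lambda_{\min}$ measures the conditioning of the protected vectors. This exponent is optimal.

## 1 INTRODUCTION

A physician adjusting a mix of drugs wants to move one biomarker and leave several others alone, and can order only one test per visit. Parulekar et al. [1] model each test by an unknown vector. One is the target, and the rest span a protected subspace. A treatment is rewarded for aligning with the part of the target orthogonal to that subspace. This reward is never observed, and it depends nonlinearly on the unknown vectors.

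The main theorem of [1] bounds the regret of an algorithm that first selects a well-conditioned basis of the subspace and then plays optimistically. Its proof uses seven lemmas, three auxiliary properties and two concentration inequalities. Much of that work tracks estimation errors through Gram matrices in the first phase and through projections in the second. We show that in both phases it is enough to control the error in a *linear combination* of the unknown vectors.

### 1.1 Contributions

1. **Core set:** We analyze the first phase with the triangle inequality and the concentration bound that the second phase already needs. This removes the second concentration inequality and the expansion of the estimated Gram matrix (Theorem 5.1).

2. **Regret upper bound:** We bound the regret of an optimistic round in one line, without comparing the true and optimistic projections. The result (Theorem 5.2) implies [1, Theorem 5.2], including its constants. The complete proof is in Appendices A and B.

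3. **Regret lower bound:** A separate two-point argument shows that our exponent of $\lambda_{\min}$ cannot be improved (Theorem 6.1).

**Notation.** Let $[L]=\{1,\dots,L\}$. The norm $\|\cdot\|$ is Euclidean, $\mathcal B_2^d$ is its unit ball, and $\|x\|_V^2=x^\top Vx$. The operator $\mathrm{Proj}^\perp_{\{v_i\}}$ projects onto the orthogonal complement of the span of the $v_i$.

## 2 RELATED WORK

The model and algorithm are due to [1], which contains the only earlier proof of the theorem that we know. We keep two of its observations: the optimistic action is orthogonal to the optimistic protected vectors, and the protected part of the target should be expanded in the core set. We also keep its way of summing the regret, a version of the determinant argument of Dani, Hayes and Kakade [3] and Abbasi-Yadkori, Pál and Szepesvári [2]. All of these steps are proved below. The only result quoted for the upper bound is the self-normalized inequality of [2], on which [1] also relies.

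We read the optimistic step as optimization under unknown linear constraints. Playing optimistically in both the objective and the constraints is studied by Agrawal and Devanur [4] and by Gangrade, Chen and Saligrama [5]. The latter bound the loss in the objective and the constraint violation by the same confidence width. Our one-round bound can be viewed as a sum of such estimates weighted by Lagrange multipliers. Our core-set argument uses Weyl's classical inequality for singular values, which in the case needed is just the triangle inequality.

Kang and Tay [6] consider rewards projected onto a *known* subspace.

## 3 MODEL

The unknown vectors $\theta_0,\theta_1,\dots,\theta_L\in\mathbb R^d$ have norm at most $M$. As in [1], $M$ also bounds the actions, so $M\ge1$. In round $t$ the learner selects an action $A_t$ and an index $I_t\in\{0\}\cup[L]$, and sees $X_t=\langle A_t,\theta_{I_t}\rangle+\eta_t$.

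**Assumption 3.1.** The action set is $\mathcal B_2^d$.

**Assumption 3.2.** The span of $\theta_1,\dots,\theta_L$ has known dimension $s$, with $1\le s<d$.

**Assumption 3.3.** For a known $R>0$ and all real $z$, $\mathbb E[e^{z\eta_t}\mid\mathcal F_{t-1}]\le e^{z^2R^2/2}$, where $\mathcal F_t$ is the history through round $t$.

**Regret:** With $\theta_\perp=\mathrm{Proj}^\perp_{\{\theta_i\}_{i\in[L]}}\theta_0$, define
$$\Delta_t=\|\theta_\perp\|-\langle A_t,\theta_\perp\rangle\in[0,2M],\qquad \mathcal R_{[T]}=\sum_{t\le T}\Delta_t .$$

**Conditioning:** Throughout, $S$ ranges over the $s$-element subsets of $[L]$. Let
$$\sigma(S)=\min_{\|x\|=1}\Big\|\sum_{i\in S}x_i\theta_i\Big\|\le M,\qquad \lambda_{\min}=\max_S\sigma(S)^2 .$$
Thus $\sigma(S)^2$ is the $s$-th largest eigenvalue of $\sum_{i\in S}\theta_i\theta_i^\top$, and $\lambda_{\min}$ is the parameter of [1].

## 4 PROTECTED LIN-UCB

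We recall the algorithm, with the failure probability $\delta\in(0,1)$ divided between the phases as in [1]. Put
$$\Gamma=d\log6+\log\frac{2L}{\delta},\qquad \tau_n^2=\frac{16LR(M+R)\Gamma}{\sqrt n},$$
$$\sqrt{\beta_m}=R\sqrt{d\log\frac{2(L+1)(1+mM^2/\rho)}{\delta}}+M\sqrt\rho ,$$
where $\rho>0$ is a regularizer. Since $d\ge2$, we have $\Gamma\ge4$.

**CORE-SET:** A *sweep* queries each of $\theta_1,\dots,\theta_L$ once with each standard basis vector, which takes $Ld$ rounds. After sweep $n$, define $\hat\sigma_n(S)$ like $\sigma(S)$, using the sample means $\hat\theta_{i,n}$. Stop as soon as $\max_S\hat\sigma_n(S)>\tau_n$, and return a maximizer $\tilde S$.

**Protected LinUCB:** Run CORE-SET and put $J=\{0\}\cup\tilde S$. We call all later rounds *optimistic*. Let $T_i$ count the optimistic rounds so far that queried $i$. With sums over those rounds, maintain
$$V_i=\rho I+\sum A_tA_t^\top,\qquad \hat\theta_i=V_i^{-1}\sum A_tX_t,\qquad \Theta_i=\{\theta:\|\theta-\hat\theta_i\|_{V_i}\le\sqrt{\beta_{T_i}}\}.$$
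In each optimistic round, choose
$$(A_t,\{\bar\theta_i\}_{i\in J})\in\mathop{\rm arg\,max}_{a\in\mathcal B_2^d,\ \tilde\theta_i\in\Theta_i}\big\langle a,\mathrm{Proj}^\perp_{\{\tilde\theta_i\}_{i\in\tilde S}}\tilde\theta_0\big\rangle,\tag{1}$$
$$I_t\in\mathop{\rm arg\,max}_{i\in J}\sqrt{\beta_{T_i}}\,\|A_t\|_{V_i^{-1}}.\tag{2}$$

The maximum in (1) exists, because maximizing over $a$ leaves the upper semicontinuous function $\inf_x\|\tilde\theta_0-\sum_{i\in\tilde S}x_i\tilde\theta_i\|$ on a compact set. Ties are broken by a fixed measurable rule.

This is the algorithm analyzed in the proofs of [1]. The pseudocode there omits the index $0$ from (2), although the proof includes it. The pseudocode for CORE-SET also differs slightly, and Remark A.1 covers that version.

Both phases are controlled by the following inequality.

**Theorem 4.1** ([2, Theorem 1])**.** *Under Assumption 3.3, let $x_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and fix $r>0$ and $\delta'\in(0,1)$. Put $W_t=rI+\sum_{k\le t}x_kx_k^\top$ and $Z_t=\sum_{k\le t}\eta_kx_k$. With probability at least $1-\delta'$, for all $t\ge0$,*
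$$\|Z_t\|^2_{W_t^{-1}}\le R^2\big(\log\det(W_t/r)+2\log(1/\delta')\big).$$

## 5 REGRET UPPER BOUND ON THE UNIT BALL

Define
$$N=\left\lceil\frac{550L^2R^2(M+R)^2\Gamma^2}{\lambda_{\min}^2}\right\rceil,\qquad \kappa=1+\frac{3M}2\sqrt{\frac{s}{\lambda_{\min}}}.$$

**Theorem 5.1.** *With probability at least $1-\delta/2$, CORE-SET stops within $N$ sweeps and $\sigma(\tilde S)\ge\frac23\sqrt{\lambda_{\min}}$.*

**Theorem 5.2.** *With probability at least $1-\delta$, Protected LinUCB satisfies, for every $T$,*
$$\mathcal R_{[T]}\le2\sqrt{(\kappa^2\beta_T+M^2)(s+1)Td\log\Big(1+\frac T{d\rho}\Big)}+2MLdN.\tag{3}$$
*In particular, for $M=R=\rho=1$,*
$$\mathcal R_{[T]}\le4\,\frac{s+1}{\sqrt{\lambda_{\min}}}\sqrt{Td\log\Big(1+\frac Td\Big)}\sqrt{\beta_T}+\frac{4608L^3d\,\big(d\log6+\log\frac{2L}\delta\big)^2}{\lambda_{\min}^2}.\tag{4}$$

These are proved in Appendices A and B, respectively.

### 5.1 Key Difficulties

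CORE-SET stops at a random time, so its guarantee needs an error bound that holds at all sample sizes together. Such bounds carry a factor that grows with $n$. The eigenvalue threshold $\tau_n^2\asymp n^{-1/2}$ appears to leave no room for it.

In the optimistic phase, the queries control errors only along the actions played. A projection, however, depends on the protected vectors in every direction.

### 5.2 Proof idea

For CORE-SET, we work with singular values. On that scale the threshold is of order $n^{-1/4}$, while the error is of order $\sqrt{\log n/n}$. The gap is wide enough for Theorem 4.1 and the triangle inequality to suffice.

For the optimistic phase, note that the best action maximizes $\langle a,\theta_0\rangle$ subject to $\langle a,\theta_i\rangle=0$ for $i\in\tilde S$. Write $\theta_\perp=\sum_{i\in J}c_i\theta_i$ with $c_0=1$. The reward $\sum_ic_i\langle a,\theta_i\rangle$ is then the Lagrangian of this problem. We keep the true multipliers $c_i$ fixed, which makes it linear in the vectors. The optimistic action satisfies the optimistic constraints exactly, so substituting $\bar\theta_i$ for $\theta_i$ gives the optimistic value. The regret is therefore at most $\sum_ic_i\langle A_t,\bar\theta_i-\theta_i\rangle$.

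### 5.3 Remarks

**Remark 5.1 (Comparison with [1]).** Theorem 5.2 of [1] is stated for $M=R=\rho=1$, so $\lambda_{\min}\le1$. It has the same additive term as (4), and the larger leading term
$$12\sqrt2\,\frac{s+1}{\lambda_{\min}}\sqrt{Td\log(1+TL/d)}\sqrt{\beta_T}.$$
Hence (4) implies it in full.

The appendix of [1] also states a version for general $M,R,\rho$. It has the form (3), with $1+3M\sqrt s/\lambda_{\min}$ for $\kappa$, with $TL$ for $T$ in the logarithm, and with $576L^2R^2(M+R)^2\Gamma^2/\lambda_{\min}^2$ for $N$. Apart from rounding up to a whole number of sweeps, (3) implies that version whenever $\lambda_{\min}\le4$. We do not claim it for larger $\lambda_{\min}$, where it can fail (Remark 6.1).

**Remark 5.2 (Unknown $s$).** One may skip CORE-SET and put $\tilde S=[L]$. Appendix B still applies, with the coefficients $c_i$ supported on $0$ and a best-conditioned basis. It gives the first term of (3) with $L+1$ in place of $s+1$, and no additive term. This variant needs neither $s$ nor $\lambda_{\min}$.

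## 6 REGRET LOWER BOUND IN TERMS OF $\lambda_{\min}$

This section is not used in the proof of Theorem 5.2.

**Theorem 6.1.** *Let $0<\lambda\le M^2$ and $T\ge R^2/\lambda$. For every algorithm there is an instance with $d=2$, $s=L=1$ and $\lambda_{\min}=\lambda$ on which $\mathcal R_{[T]}\ge\frac{MR}4\sqrt{T/\lambda}$ with probability at least $1/4$.*

The proof, in Appendix C, rotates a short protected vector through an angle too small to detect.

**Remark 6.1.** Take $M=R=\lambda=k$, $T=k^6$, $\rho=1$ and $\delta=1/8$. Theorem 6.1 forces regret $k^{9/2}/4$ with probability at least $1/4$. The appendix bound of [1] would be $O(k^4\log k)$, so it fails for large $k$. The cause is a step that uses a Gram eigenvalue in place of its square root. That step is harmless when $M=1$.

## References

[1] A. Parulekar, S. Basu, A. Gopalan, K. Shanmugam and S. Shakkottai. Stochastic linear bandits with protected subspace. arXiv:2011.01016, 2020.

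[2] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[3] V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[4] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

[5] A. Gangrade, T. Chen and V. Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694, 2022.

[6] Q. Kang and W. P. Tay. Learning orthogonal projections in linear bandits. arXiv:1906.10981, 2019.

[7] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Proof of the CORE-SET Guarantee (Theorem 5.1)

For each $i\in[L]$, apply Theorem 4.1 with $r=1$ and $\delta'=\delta/(2L)$. Take $x_t=A_t$ in the CORE-SET rounds that query $i$, and $x_t=0$ otherwise. After $n$ sweeps, $W=(n+1)I$ and $Z=n(\hat\theta_{i,n}-\theta_i)$. So with probability at least $1-\delta/2$, for all $i$ and after every sweep,
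$$\|\hat\theta_{i,n}-\theta_i\|^2\le\frac{2R^2}{n}\Big(d\log(n+1)+2\log\frac{2L}\delta\Big)\le4R^2\Gamma n^{-3/4},$$
where we used $\log(n+1)\le3n^{1/4}\le2n^{1/4}\log6$.

A unit vector $x\in\mathbb R^S$ has $\|x\|_1\le\sqrt L$. By the triangle inequality, every $S$ therefore satisfies
$$|\hat\sigma_n(S)-\sigma(S)|\le\sqrt L\max_i\|\hat\theta_{i,n}-\theta_i\|\le q_n\tau_n,\qquad q_n^2=\frac{R}{4(M+R)n^{1/4}}\le\frac14 .$$
While $\tau_n>2M$, the procedure cannot stop, since $\hat\sigma_n(S)\le M+\tau_n/2<\tau_n$. Once $\tau_n\le2M$, the definition of $\tau_n$ and $\Gamma\ge4$ give $n^{1/4}\ge4\sqrt{R/M}$. Then $q_n^2\le\frac{\sqrt{MR}}{16(M+R)}\le\frac1{32}$, so
$$|\hat\sigma_n(S)-\sigma(S)|\le\tau_n/5\quad\text{for all }S.\tag{5}$$

The choice of $N$ gives $1.21\,\tau_N<\sqrt{\lambda_{\min}}\le M$, because $256\cdot1.21^4<550$. If sweep $N$ is reached, (5) yields $\max_S\hat\sigma_N(S)>1.01\,\tau_N$, and the procedure stops.

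At the stopping sweep $n$, let $h=\hat\sigma_n(\tilde S)=\max_S\hat\sigma_n(S)>\tau_n$. By (5), $\sigma(\tilde S)\ge\frac45h$ and $\sqrt{\lambda_{\min}}\le\frac65h$. Hence $\sigma(\tilde S)\ge\frac23\sqrt{\lambda_{\min}}$. ∎

**Remark A.1.** The pseudocode in [1] uses ridge estimates in CORE-SET, and its counter equals $n+1$ after $n$ sweeps. In the setting $M=R=\rho=1$ of its main theorem, this only multiplies the threshold $\tau_n$ by $(1+1/n)^{3/4}$. That factor is always at least $1$, and it is at most $1.01$ at $n=N\ge100$. The proof above therefore applies unchanged.

## B Proof of the Regret Upper Bound (Theorem 5.2)

**Confidence sets.** The AM–GM inequality for the eigenvalues of $V_i$ gives
$$\log\det(V_i/\rho)\le d\log\Big(1+\frac{T_i}{d\rho}\Big).\tag{6}$$
For each $i\in\{0\}\cup[L]$, apply Theorem 4.1 to the optimistic rounds that query $i$, with $r=\rho$ and $\delta'=\delta/(2(L+1))$. We have $\hat\theta_i-\theta_i=V_i^{-1}(Z-\rho\theta_i)$. Using (6), $d\ge2$ and $M\ge1$, we obtain
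$$\|\hat\theta_i-\theta_i\|_{V_i}\le\|Z\|_{V_i^{-1}}+M\sqrt\rho\le\sqrt{\beta_{T_i}}$$
for all $i$ and all times, with probability at least $1-\delta/2$.

From now on assume this event and that of Theorem 5.1. Together they have probability at least $1-\delta$. Assume also that $\theta_\perp\ne0$, since otherwise the regret is zero.

**One round.** The core set is a basis of the protected subspace. So $\theta_\perp=\sum_{i\in J}c_i\theta_i$ with $c_0=1$ and
$$\|c\|_1\le1+\sqrt s\,\frac{\|\theta_0-\theta_\perp\|}{\sigma(\tilde S)}\le\kappa .$$
In an optimistic round, let $v=\mathrm{Proj}^\perp_{\{\bar\theta_i\}_{i\in\tilde S}}\bar\theta_0$. The true vectors are feasible in (1), so $\|v\|\ge\|\theta_\perp\|>0$ and $A_t=v/\|v\|$. Thus $\langle A_t,\bar\theta_0\rangle=\|v\|\ge\|\theta_\perp\|$, and $\langle A_t,\bar\theta_i\rangle=0$ for $i\in\tilde S$. Writing $u_t=\|A_t\|_{V_{I_t}^{-1}}$, evaluated before the update, we get
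$$\Delta_t=\|\theta_\perp\|-\sum_{i\in J}c_i\langle A_t,\theta_i\rangle\le\sum_{i\in J}c_i\langle A_t,\bar\theta_i-\theta_i\rangle\le2\kappa\sqrt{\beta_T}\,u_t.\tag{7}$$
For the last step, $\theta_i,\bar\theta_i\in\Theta_i$ gives $|\langle A_t,\bar\theta_i-\theta_i\rangle|\le2\sqrt{\beta_{T_i}}\|A_t\|_{V_i^{-1}}$. By (2), this width is largest at $i=I_t$.

**Summation.** Combining (7) with $0\le\Delta_t\le2M$ gives $\Delta_t^2(1+u_t^2)\le Cu_t^2$, where $C=4(\kappa^2\beta_T+M^2)$. Since $y/(1+y)\le\log(1+y)$, we have $\Delta_t^2\le C\log(1+u_t^2)$.

Round $t$ multiplies $\det V_{I_t}$ by $1+u_t^2$. Summing over the optimistic rounds up to $T$ and using (6),
$$\sum_t\Delta_t^2\le C\sum_{i\in J}\log\det(V_i/\rho)\le C(s+1)d\log\Big(1+\frac T{d\rho}\Big).$$
Cauchy–Schwarz now gives the first term of (3). CORE-SET lasts at most $LdN$ rounds, each costing at most $2M$, which gives the second.

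Finally, let $M=R=\rho=1$. Then $\lambda_{\min}\le1\le\beta_T$, and
$$\kappa^2+1\le\frac{13}4\Big(1+\frac s{\lambda_{\min}}\Big)+1\le\frac{4(s+1)}{\lambda_{\min}},\qquad N=\left\lceil\frac{2200L^2\Gamma^2}{\lambda_{\min}^2}\right\rceil\le\frac{2304L^2\Gamma^2}{\lambda_{\min}^2}.$$
Substituting these into (3) gives (4). ∎

## C Proof of the Lower Bound (Theorem 6.1)

We use the standard two-point method (see [7, Chapters 14–15]). Let the noise be independent $\mathcal N(0,R^2)$, and put $p=R/(2\sqrt{\lambda T})\le\frac12$. Consider the two instances
$$\theta_0=(M,0),\qquad\theta_1^\pm=\sqrt\lambda\,\big(\sqrt{1-p^2},\pm p\big),\qquad\text{for which}\quad\theta_\perp^\pm=Mp\,\big(p,\mp\sqrt{1-p^2}\big).$$
The regrets of an action $a$ in the two instances sum to $2Mp(1-pa_1)\ge Mp$. So every action sequence has regret at least $MpT/2=\frac{MR}4\sqrt{T/\lambda}$ in one of them. Let $E$ be the event that this holds in the $+$ instance. On $E^c$ it holds in the $-$ instance.

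The mean response to any query differs between the instances by at most $2p\sqrt\lambda=R/\sqrt T$. By the chain rule, the laws $\mathbb P_\pm$ of the history have Kullback–Leibler divergence at most $1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$. One of these two probabilities is at least $1/4$. ∎
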